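# Limits of Local Ordinal Characterization of Similarity Judgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Victor, Aguilar and Waraich test similarity judgments for compatibility with an additive tree by examining four stimuli at a time. We ask how much is gained by examining every $k$ of the $n$ stimuli, for complete data without ties. The logarithm of the number of patterns of triadic judgments that pass is $n^{2+o(1)}$ for $k=4$, compared with $\Theta(n\log n)$ for patterns that fit a single tree. We show that it is $n^{3/2+o(1)}$ whenever $k\to\infty$ and $k=n^{o(1)}$. For one-dimensional models, it is $n^{3/2}/\sqrt k$ up to logarithmic factors throughout the range $\log n\le k\le n/2$. The lower bounds come from judgments that are locally simple and globally complex. For $6\le k\le n/2$, we construct triadic judgments in which every $k$ stimuli fit exactly on a line, but an exact Euclidean model of all the stimuli needs dimension $\Omega(\sqrt{n/k})$. For complete rank orders of dis-similarities, the bound is $\Omega(n/k)$. For fixed $k$, this is the same order as the worst case for unconstrained data. We obtain corresponding lower bounds on the number of loops in a graph model.

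**Keywords:** perceptual spaces; additive trees; triads; multidimensional scaling; cancellation conditions

## 1. Introduction

Judgments of relative similarity are a standard source of evidence about the geometry of a perceptual space. Victor, Aguilar and Waraich [1] showed how to use this evidence without assuming a quantitative link between distance and choice probability. Their indices depend on rank-order conditions within small groups of stimuli: three for symmetry and ultrametric structure, and four for additive tree ("addtree") structure.

They leave open whether the addtree conditions, when satisfied everywhere, guarantee one model for the whole dataset. They also suggest conditions on larger groups, which might reveal the dimension of the space or the cycle structure of an underlying graph. Here we ask how far such extensions can go. We consider the strongest addtree test that examines $k$ stimuli at a time and never rejects a true addtree: it accepts exactly when every set of $k$ stimuli fits some addtree.

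Earlier work gives reason to expect some false acceptances. Scott and Suppes [2] proved that no single universal axiom characterizes the finite orderings of differences between real numbers, and Titiev [3] extended this to further measurement structures. Shah and Farach-Colton [4] proved that fitting an addtree to ordinal data is NP-hard. These results do not say how many datasets are falsely accepted, or how complex a model those datasets can require. We address both questions.

First, we count the patterns of judgments that pass. On a logarithmic scale, their number grows with exponent $2$ in the number of stimuli for the four-stimulus test, and with exponent $1$ for a global fit. As $k$ increases through fixed values, the exponent tends to $3/2$ and never falls below it. For one-dimensional models, we determine the dependence on $k$ up to logarithmic factors for $\log n\le k\le n/2$.

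Second, we show that one-dimensional behavior in every small group is compatible with a very complex whole. For fixed $k$, a complete rank order that is one-dimensional on every $k$ stimuli can require $\Omega(n)$ Euclidean dimensions, and $\Omega(n^2/\log^2 n)$ loops in a graph. No rank order requires more than $n-1$ dimensions or $n^2/2$ loops.

Section 2 gives the construction, its geometric consequences, and the upper bounds. Section 3 applies these results to the indices of [1]. The Discussion covers related work, limitations, and open issues. Two counting lemmas are proved in the appendices.

## 2. Theory

### Overview, key terms, and preliminaries

Let $S$ be a set of $n$ stimuli. A *triad* $(r;x,y)$ asks which of $x$ and $y$ is more similar to the reference $r$. A *triad pattern* gives one answer for each $r$ and each unordered pair $\{x,y\}$ of other stimuli. In the terms of [1], it records on which side of $\frac12$ each choice probability lies. A *pair ordering* is a strict total order on all unordered pairs of stimuli, that is, the rank order of a symmetric dis-similarity with distinct values. Every pair ordering induces a triad pattern.

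A distance *realizes* a triad pattern or pair ordering if it satisfies all the corresponding strict inequalities. These are, respectively, the pointwise and setwise compatibility of [1].

A *network* is a finite connected graph with positive edge lengths and the shortest-path distance. The stimuli occupy distinct vertices, and additional vertices are allowed. A network with $V$ vertices and $E$ edges has $\beta=E-V+1$ *loops*. An *addtree* is a network with no loops. Points on a line are a special case.

A triad pattern or pair ordering is *$k$-locally addtree* if its restriction to each set of at most $k$ stimuli is realized by an addtree. It is *$k$-locally linear* if each such restriction is realized on a line. Logarithms are to base 2, and we write

- $H_{\rm add}(n,k)$ for the logarithm of the number of $k$-locally addtree triad patterns;
- $H_{\rm line}(n,k)$ for the same quantity for $k$-locally linear triad patterns;
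- $H^*_{\rm line}(n,k)$ for the same quantity for $k$-locally linear pair orderings.

For $k\ge4$, local compatibility makes the answers at each reference transitive, so each reference ranks the other stimuli. All three quantities are therefore at most $n^2\log n$.

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Propositions 1, 2, 4 and 5 together show that, for $6\le k\le n/2$,

$$
c\,\frac{n^{3/2}}{\sqrt k}\ \le\ H_{\rm add}(n,k)\ \le\ C\,n^{3/2+C/k}\log^2 n, \tag{1}
$$

$$
c\,\frac{n^{3/2}}{\sqrt k}\ \le\ H_{\rm line}(n,k)\ \le\ C\,\frac{n^{3/2+C/k}\log^2 n}{\sqrt k}, \tag{2}
$$

$$
c\,\frac{n^{2}}{k}\ \le\ H^*_{\rm line}(n,k)\ \le\ C\,\frac{n^{2+C/k}\log^3 n}{k}. \tag{3}
$$

The factor $n^{C/k}$ is bounded once $k\ge\log n$.

We use three published results.

* **Splits theorem** [5]. Call two bipartitions of $S$ *compatible* if a side of one is disjoint from a side of the other. Suppose $n\ge3$, and a pairwise compatible family includes all the splits that cut off one stimulus. Then it is exactly the family of edge splits of a tree with leaf set $S$ and no vertices of degree two.
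* **Sauer–Shelah lemma** [6]. A family of sign vectors *shatters* a set of coordinates if it takes every combination of signs there. A family in $\{\pm\}^h$ that shatters no set larger than $m$ has at most $(h+1)^m$ members.
* **Warren's bound** [7]. If $m\ge P$, then $m$ polynomials of degree at most two in $P$ real variables take at most $(8em/P)^P$ sign vectors with no zero entry.

### Construction of locally linear judgments

We start with stimuli at integer positions, so that some distances are exactly equal. We then find many equalities that can be broken in either direction without creating a conflict among any $k$ stimuli.

Let $A$ be a finite set of integers, and let $\mathbf e_a$, for $a\in A$, be the standard basis of $\mathbb R^A$. A *tie* is a vector

$$
t=\mathbf e_{a_1}-\mathbf e_{a_2}-\mathbf e_{a_3}+\mathbf e_{a_4},\qquad a_1<a_2\le a_3<a_4,\quad a_1+a_4=a_2+a_3 .
$$

If two distinct pairs have equal length, the linear form "length of the right-hand pair minus length of the left-hand pair" is a tie. The pairs share a stimulus exactly when $a_2=a_3$.

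For $q\in\{3,4\}$, let $\mathcal T_q(A)$ be the set of ties supported on at most $q$ points. The case $q=3$ corresponds to triads, and $q=4$ to all comparisons of pairs. A *circuit* is a minimal linearly dependent subset of $\mathcal T_q(A)$. Its *support* is the union of the supports of its ties. Given $q$ and $k$, a tie in $\mathcal T_q(A)$ is *free* if it belongs to no circuit supported on at most $k$ points.

**Proposition 1 (free ties can be broken independently).** *Let $k\ge4$ if $q=3$, and $k\ge 6$ if $q=4$. Assign an arbitrary sign $\eta(t)$ to each free tie. There is a pair ordering of $A$ in which, for each free tie, the right-hand pair is the larger exactly when $\eta(t)=+1$. It can be chosen so that its triad pattern is $k$-locally linear if $q=3$, and so that it is itself $k$-locally linear if $q=4$.*

*Proof.* Put $\eta(t)=+1$ for the other ties in $\mathcal T_q(A)$. Prescribe comparisons by two rules:

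1. Pairs of different lengths are ordered by length.
2. If two pairs have equal length and their tie $t$ lies in $\mathcal T_q(A)$, the right-hand pair is the larger exactly when $\eta(t)=+1$.

Let $U\subseteq A$ have at most $k$ points. Define $g\in\mathbb R^U$ by $g(a)=a^2$. Strict convexity gives $\langle g,t\rangle>0$ for every tie on $U$.

No linear dependency in $\mathcal T_q(U)$ has a nonzero coefficient on a free tie, since that tie would then lie in a circuit supported in $U$. So assigning the value $\eta(t)$ to free ties, and $\langle g,t\rangle$ to the others, respects all dependencies. This assignment therefore has the form $t\mapsto\langle w,t\rangle$ for some $w\in\mathbb R^U$. For small $\theta>0$, the positions $a+\theta w(a)$ obey both rules on $U$.

It remains to obtain a total order. If $q=4$, the rules compare every two pairs. They are transitive because any three pairs involve at most six stimuli, and these are realized on a line. If $q=3$, the comparisons among pairs of a given length $b$ link $\{a-b,a\}$ to $\{a,a+b\}$. They form disjoint paths, so they are acyclic and extend to a total order. ∎

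Define

$$
m_q=n^{q/2}k^{1-q/2},\qquad\text{so that}\qquad m_3=n^{3/2}/\sqrt k,\quad m_4=n^2/k .
$$

**Proposition 2 (sets with many free ties).**

*(a) For $q=3$ and $k=4$, all $\lfloor (n-1)^2/4\rfloor$ ties of $\{1,\dots,n\}$ are free.*

*(b) For $q\in\{3,4\}$ and $6\le k\le n/2$, some set of $n$ integers has at least $c\,m_q$ free ties.*

*Proof.* Distinct ties have distinct supports, so every circuit has at least three ties.

(a) The ties are the three-term arithmetic progressions. There is one for each pair of endpoints of equal parity, which gives the stated number. Among four integers $a_1<a_2<a_3<a_4$, at most one progression begins with $a_1,a_2$, and at most one ends with $a_3,a_4$. There are no others, so four points cannot support a circuit.

(b) Let $N_0=n^{q/2}k^{q/2-1}$ and $N=\lceil KN_0\rceil$, where $K\ge162$ is a constant to be chosen. Note that

$$
n^q/N_0=N_0/k^{q-2}=m_q .
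$$

Let $A$ be a uniformly random $n$-element subset of $\{1,\dots,N\}$.

*Step 1: the number of ties.* Choose $a_1$ and $a_2-a_1$ in $\{1,\dots,\lfloor N/4\rfloor\}$. For $q=4$, choose $a_3-a_2$ in the same range; for $q=3$, take $a_3=a_2$. This produces at least $(N/8)^{q-1}$ ties in $\{1,\dots,N\}$, each on exactly $q$ points. Each lies in $A$ with probability at least $(n/2N)^q$. Hence

$$
\mathbb E\,|\mathcal T_q(A)|\ \ge\ \frac{n^q}{2^{13}N}\ \ge\ \frac{m_q}{2^{14}K}. \tag{4}
$$

*Step 2: the number of circuits.* Consider a circuit of $j$ ties supported on $v\le k$ points. Its rank is $j-1$. The coordinates of each tie sum to zero, so $j-1\le v-1$, and thus $3\le j\le k$. Every point of the support lies in at least two of the ties, so $v\le qj/2$.

Label the support by $1,\dots,v$, in any of $v!$ ways. The labeled circuit is determined by two objects. One is a set of $j$ coefficient vectors of rank $j-1$, chosen from at most $v^q$ possibilities. The other is the list of $v$ integer positions, which is orthogonal to those vectors and so has at most $N^{v-j+1}$ possible values.

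A given $v$-element set lies in $A$ with probability at most $(n/N)^v$. The expected number of these circuits in $A$ is therefore at most

$$
\frac1{v!}\binom{v^q}{j}N^{v-j+1}\Big(\frac nN\Big)^v
\ \le\ N^{1-j}\Big(\frac{en}{v}\Big)^v\Big(\frac{ev^q}{j}\Big)^j .
$$

The right side increases with $v$ on $(0,n]$, and $qj/2\le2k\le n$. Substitute $v=qj/2$ and use $e^{1+q/2}(q/2)^{q/2}<81$. The bound becomes

$$
N\left(\frac{81\,n^{q/2}j^{q/2-1}}{N}\right)^{j}
\le\ 2KN_0\Big(\frac{81}K\Big)^j\Big(\frac jk\Big)^{q-2}
\le\ 2K\,m_q\,j^2\Big(\frac{81}K\Big)^j ,
$$

where the first inequality uses $2\le j\le k$.

*Step 3: comparison.* For each $j$ there are at most $2j$ values of $v$, and each circuit contains $j$ ties. The expected number of ties that are not free is thus at most

$$
4K\,m_q\sum_{j\ge3}j^4(81/K)^j\ \le\ C\,m_q/K^2 ,
$$

with $C$ independent of $K$. For a large constant $K$, this is less than half of the lower bound in (4). Some $A$ therefore has at least $m_q/(2^{15}K)$ free ties. ∎

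Different choices of $\eta$ give different judgments. Propositions 1 and 2 thus prove the lower bounds in (1)–(3), as well as

$$
H_{\rm add}(n,4)\ \ge\ H_{\rm line}(n,4)\ \ge\ \lfloor (n-1)^2/4\rfloor . \tag{5}
$$

### Dimension and loops

Simple models cannot produce this many combinations of answers. In fact, the signs can be chosen so that every simple model predicts them little better than chance.

**Proposition 3 (locally linear judgments with no simple model).** *For each $\varepsilon\in(0,\frac12)$ there is a $\delta>0$ such that the following hold whenever $6\le k\le n/2$.*

*(a) There is a $k$-locally linear triad pattern, induced by a pair ordering, and a set of $m\ge c\,n^{3/2}/\sqrt k$ triads, on which each of the following models gives fewer than $(\frac12+\varepsilon)m$ correct answers:*

- *every Euclidean configuration of dimension at most $\delta\sqrt{n/k}$;*
- *every network with $n+\beta\le\delta\, n^{3/2}/(\sqrt k\log^2n)$.*

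*(b) There is a $k$-locally linear pair ordering, and a set of $m\ge c\,n^2/k$ comparisons of pairs, on which each of the following models gives fewer than $(\frac12+\varepsilon)m$ correct answers:*

- *every Euclidean configuration of dimension at most $\delta\, n/k$;*
- *every network with $n+\beta\le\delta\, n^2/(k\log^2n)$.*

*A prediction of equal distances counts as incorrect.*

*Proof.* Take $q=3$ for (a) and $q=4$ for (b). Let $A$ have $m\ge c\,m_q$ free ties, and select one comparison for each. Put $\gamma=\delta/c$, and assume $\delta,\gamma\le1$. The Euclidean models in question have $P\le\gamma m$ coordinates in total. The networks satisfy $(n+\beta)\log^2n\le\gamma m$. If there are no such models, there is nothing to prove. Otherwise $m\ge n/\gamma$.

Regard all the Euclidean models as lying in the largest allowed dimension. A small perturbation removes equal distances without losing a correct answer. Differences of squared distances are quadratic, so Warren's bound leaves at most $(8e/\gamma)^{\gamma m}$ vectors of predictions.

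By Lemma B (Appendix B), and since $n+\beta\le n^2$, the networks give at most $2^{C\gamma m}$ vectors of predictions. When $\gamma$ is small enough in terms of $\varepsilon$, the two classes together give at most $e^{\varepsilon^2m}$.

Choose $\eta$ uniformly at random. By Hoeffding's inequality, a fixed vector of predictions is correct at least $(\frac12+\varepsilon)m$ times with probability at most $e^{-2\varepsilon^2m}$. So some $\eta$ avoids this event for all the vectors. Apply Proposition 1. ∎

**Remark.** Every pair ordering is realized in $\mathbb R^{n-1}$, by perturbing a regular simplex. It is also realized by a complete graph with lengths between 1 and 2, which has $\binom{n-1}2$ loops. For fixed $k$, part (b) is therefore optimal up to a constant factor for dimension, and up to a factor $O(\log^2n)$ for loops.

### Upper bounds on the number of locally compatible patterns

The upper bounds rest on cancellation conditions, in the sense of Scott [8]. Let $X,Z,Y$ be disjoint finite sets. To a triple $\tau=(x,z,y)\in X\times Z\times Y$, associate the vector $\mathbf v_\tau=\mathbf e_x+\mathbf e_z+\mathbf e_y$. A *trade* is a nonzero integer vector $(\lambda_\tau)$ with $\sum\lambda_\tau\mathbf v_\tau=0$. Its *size* is its number of nonzero entries.

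Call an assignment of signs to triples *$j$-additive* if, on each set of at most $j$ triples, it agrees with $\operatorname{sgn}(\alpha_x+\alpha_z+\alpha_y)$ for some real numbers $\alpha$. Such an assignment cannot agree with $\operatorname{sgn}\lambda_\tau$ throughout a trade of size at most $j$, because that would give

$$
0=\sum_\tau\lambda_\tau(\alpha_x+\alpha_z+\alpha_y)>0 .
$$

Consequently, **a set shattered by $j$-additive assignments contains no trade of size at most $j$.** The next lemma, proved in Appendix A, bounds the size of such a set.

A *matching* is a set of triples with a common $Y$-entry, in which no element of $X\cup Z$ repeats. A *block of width $\Delta$* consists of two disjoint matchings of size $\Delta$ with the same $Y$-entry.

**Lemma A (sets without small trades).** *Let $\nu,\rho,\ell$ be positive integers with $|X|+|Z|\le\nu$ and $\ell\le\nu/4$. Put $\Lambda=\nu^{2\ell/\rho}\log\nu$. Suppose $\mathcal H\subseteq X\times Z\times Y$ contains no trade of size at most $4\rho+2$.*

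*(i) If $\mathcal H$ contains $G$ pairwise disjoint blocks of width $\Delta\le\nu/(4\ell)$, then $G\le 8\Lambda\nu^2/(\ell\Delta^2)$.*

*(ii) If $|Y|\le n$, then $|\mathcal H|\le3n+130\Lambda\nu+19\nu\sqrt{\Lambda n/\ell}$.*

#### Line

**Proposition 4 (upper bounds for lines).** *The upper bounds in (2) and (3) hold for $4\le k\le n$.*

*Proof.* For $k<20$, they follow from the bound $n^2\log n$ by enlarging $C$. Otherwise, set

$$
\rho=\lfloor(k-8)/12\rfloor,\qquad \nu=2n,\qquad \ell=\lceil\rho/\log\nu\rceil .
$$

Then $\ell\le\nu/4$ and $\Lambda\le4\nu^{2/\rho}\log\nu$.

Fix two stimuli $a,b$. For any three stimuli, the pattern identifies the largest distance, and hence the stimulus that lies in the middle of any realization on a line. So if $U$ contains $a,b$ and $|U|\le k$, all realizations of $U$ with $a$ to the left of $b$ have the same left-to-right order. These orders agree on overlaps. Since $k\ge5$, they combine into a total order of $S$. We fix this order, at a cost of $\log n!$ bits.

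*Triad patterns.* The order settles every triad except those with $x<r<y$. In a realization with positions $p$, such a triad is decided by the sign of $p_x+p_y-2p_r$. Regard it as a triple in three disjoint copies of $S$.

Any $4\rho+2$ of these triads, together with $a$ and $b$, involve at most $k$ stimuli. The signs are therefore $(4\rho+2)$-additive. By Lemma A(ii), a shattered set has size at most

$$
Cn^{2/\rho}\Big(n\log n+\frac{n^{3/2}\log n}{\sqrt\rho}\Big)\ \le\ C\,\frac{n^{3/2+C/k}\log n}{\sqrt k}.
$$

The Sauer–Shelah lemma gives (2).

*Pair orderings.* Let $X$ and $Z$ be copies of $S$ for left and right endpoints, and let $Y$ be a shattered set of comparisons. To the comparison $y$ between $\{x<z\}$ and $\{x'<z'\}$, associate the block of width one formed by $(x,z,y)$ and $(x',z',y)$.

A trade has opposite coefficients $\lambda_y,-\lambda_y$ on the two triples of each block. It therefore gives an identity

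$$
\sum_y\lambda_y\big[(p_z-p_x)-(p_{z'}-p_{x'})\big]=0\qquad\text{for all }p .
$$

If the trade has size at most $4\rho+2$, its stimuli together with $a,b$ number at most $k$. The signs $\operatorname{sgn}\lambda_y$ then cannot occur together, contrary to shattering. Lemma A(i) now gives $|Y|\le Cn^{2+C/k}\log^2n/k$, and the Sauer–Shelah lemma gives (3). ∎

#### Addtree

Trees pose an additional difficulty: different subsets may be realized by trees of conflicting shapes. We work with the splits that the judgments force on every realization. The tree formed from these splits is the midpath tree of ordinal phylogenetics [4, 9].

**Proposition 5 (upper bound for addtrees).** *The upper bound in (1) holds for all $k\ge4$ and $n\ge3$.*

*Proof.* As before, we may assume that $k$ is large, here $k\ge33$. Put $\rho=\lfloor(k-13)/20\rfloor$, and consider a $k$-locally addtree triad pattern.

*Step 1: forced splits.* For distinct $x,y$, let $\sigma(x,y)$ be the following bipartition of $S$. One side contains $x$ and the references that choose $x$ over $y$. The other contains $y$ and the remaining references.

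Suppose an addtree with distance $d$ realizes a set $U$ containing $x$ and $y$. Let $o$ be the midpoint of the path between them. A stimulus at $o$, or in a component of the complement of $o$ containing neither $x$ nor $y$, would be equidistant from them. This is excluded. So the two sides of $\sigma(x,y)$, restricted to $U$, lie in the components of $x$ and of $y$. In particular,

$$
d(u,v)=d(u,o)+d(o,v)\quad\text{for }u,v\in U\text{ on opposite sides.} \tag{6}
$$

We call $x,y$ *witnesses* for the split. For a split that cuts off one stimulus of $U$, equation (6) holds with $o$ at that stimulus, and no witnesses are needed.

Any two splits $\sigma(x,y)$ and $\sigma(x',y')$ are compatible. If not, choose a stimulus in each of the four intersections of their sides, and realize these together with $x,y,x',y'$. Let $o,o'$ be the two midpoints. One of the two components associated with $o$ omits $o'$. Being connected, it lies within one component of the complement of $o'$. It therefore meets at most one side of $\sigma(x',y')$, a contradiction.

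The splits theorem gives a tree $T$ whose edges correspond to these splits and the single-stimulus splits. The edge for $\sigma(x,y)$ lies on the path from $x$ to $y$. Hence:

> (∗) For given $x$ and $y$, the answer to $(r;x,y)$ depends only on the vertex of $T$ at which the path from $r$ joins the path from $x$ to $y$.

*Step 2: decomposition.* Root $T$ at a centroid, that is, an internal vertex whose branches each contain at most $n/2$ leaves. Specifying $T$ and its root takes $O(n\log n)$ bits. We fix both. There are three types of triad $(r;x,y)$:

1. The branch of $r$ contains neither $x$ nor $y$.
2. It contains exactly one of them.
3. It contains both.

Choose three stimuli in different branches and record their rankings, using another $O(n\log n)$ bits. For any $x,y$, one of the three lies in a branch containing neither. By (∗), these rankings determine all triads of type 1.

*Step 3: triads of type 2.* Fix a branch with leaf set $B$, and let $s=|B|$. We show that the triads with $r,x\in B$ and $y\notin B$ can be specified with

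$$
C\,s\,n^{1/2+2/\rho}\log^2n \tag{7}
$$

further bits.

Suppose first that $s\le\sqrt n$. The ranking of $S\setminus B$ by $r$ consists of triads of type 1, so it is known. We need only the position of $x$ relative to this ranking, for each $r,x\in B$. This takes at most $s^2\log n$ bits, which is within (7).

Now suppose that $s>\sqrt n$. Let $Z$ be the set of vertices of the branch other than its top vertex, so $|Z|\le2s$. For each $z\in Z$, fix a leaf $r_z$ descending from a sibling of $z$. Here a leaf counts as its own descendant.

Given $r,x\in B$, let $z$ be the child of their last common ancestor that leads to $x$. By (∗), $(r;x,y)$ has the same answer as $(r_z;x,y)$. It therefore suffices to specify the answer to $(r_z;x,y)$ for each triple $(x,z,y)$ with $x$ descending from $z$ and $y\notin B$. We treat $B$, $Z$ and $S\setminus B$ as disjoint index sets.

These signs are $(4\rho+2)$-additive. To see this, fix $y_0\notin B$ and take at most $4\rho+2$ triples. Let $U$ consist of $y_0$, witnesses for the split at $B$, and, for each triple, the stimuli $x,y,r_z$ and witnesses for the edge above $z$. Then $|U|\le3+5(4\rho+2)\le k$.

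In a realization of $U$, let $o$ and $o_z$ be the points given by (6) for the split at $B$ and the edge above $z$. Then

$$
\begin{aligned}
d(r_z,y)&=d(r_z,o)+d(o,y),\\
d(r_z,x)&=d(r_z,o_z)+d(o_z,x),\\
d(x,y_0)&=d(x,o_z)+d(o_z,y_0).
\end{aligned}
$$

It follows that

$$
d(r_z,y)-d(r_z,x)=-d(x,y_0)+\big[d(r_z,o)-d(r_z,o_z)+d(o_z,y_0)\big]+d(o,y),
$$

which has the required form $\alpha_x+\alpha_z+\alpha_y$.

Apply Lemma A(ii) with $\nu=3s$ and $\ell=1$. Since $n<s\sqrt n$, the patterns with the fixed rooted tree shatter no set of more than $Cs\,n^{1/2+2/\rho}\log n$ triples. The Sauer–Shelah lemma gives (7).

*Step 4: recursion.* The triads of type 3 form a $k$-locally addtree pattern on each branch. Write $h(n)=H_{\rm add}(n,k)$, with $h(1)=h(2)=0$. Summing (7) over the branches gives

$$
h(n)\le C_0\,n^{3/2+2/\rho}\log^2n+\max\sum_ih(s_i),
$$

where $C_0$ is absolute and the maximum is over $s_i\le n/2$ with $\sum s_i=n$. Such sizes satisfy $\sum s_i^{3/2}\le n^{3/2}/\sqrt2$. Since $1+4/\sqrt2<4$, induction yields $h(n)\le4C_0\,n^{3/2+2/\rho}\log^2n$. ∎

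## 3. Implications for the indices

Take any triad pattern constructed above, and give each triad a choice probability on the corresponding side of $\frac12$. Every four stimuli fit a line, so all the conditions underlying the symmetry and addtree indices of [1] hold. With a fixed beta prior, the posterior concentrates on the true pattern as the number of trials per triad grows. Both $I_{\rm sym}$ and $I_{\rm addtree}$ then tend to their best possible value, zero. By Proposition 3(a), this can happen even when an exact model needs polynomially many dimensions.

The counting results also have a Bayesian meaning. The beta prior of [1] treats choice probabilities as independent, continuous, and symmetric about $\frac12$. It therefore makes all triad patterns equally likely, and

$$
\Pr(\text{one addtree fits all stimuli}\mid k\text{-locally addtree})=2^{H_{\rm add}(n,n)-H_{\rm add}(n,k)} . \tag{8}
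$$

Here $H_{\rm add}(n,n)=\Theta(n\log n)$. The upper bound is in Lemma B, and the lower bound comes from the $n!/2$ orders of points on a line, up to reversal. By (1) and (5), the probability (8) is

- $2^{-n^{2+o(1)}}$ for $k=4$;
- $2^{-n^{3/2+o(1)}}$ when $k\to\infty$ and $k=n^{o(1)}$;
- at most $2^{-n\log n}$ throughout $6\le k\le c\,n/\log^2n$.

Thus larger groups give a substantially more selective test. Under this prior, however, passing the test leaves a global addtree improbable even when the groups have $c\,n/\log^2n$ stimuli.

## 4. Discussion

The exponent $3/2$ arises in the same way in both bounds. On a line, a triad constrains a linear form in three unknowns. Proposition 5 reduces the essential triads in a tree to forms of that kind. Any collection of many more than $n^{3/2}/\sqrt k$ such forms contains a cancellation visible on $k$ stimuli, once $k\ge\log n$. A random set of integers supplies about this many exact equalities with few such cancellations.

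### Comparisons to other work

The closest predecessors are the non-axiomatizability and hardness results [2–4], which concern the existence of obstructions. Keller and Petrov [10] proposed that ordinal embeddability in $\mathbb R^d$ might be decided by subsets of $d+3$ points. Proposition 3(b) rules this out for every $d$, and for every fixed subset size, even when the subsets are required to fit a line.

Linear lower bounds on the dimension needed for unconstrained ordinal data are known [11, 12]. Alon et al. [13] used shattering and sign-pattern counts to study triads in Euclidean spaces and trees. Arvanitakis et al. [14] used related arguments to show that accuracy can fall to chance when the dimension is too small. The last step of Proposition 3 follows this approach. The new ingredient is a large family of complete datasets in which every $k$ stimuli are exactly one-dimensional.

Perturbing a configuration with many exact linear equalities is a device used by Erickson [15] for decision-tree lower bounds. The exponent $3/2$ also occurs in decision trees and encodings for the signs of three-term sums [16, 17]. Those results concern signs that come from one global set of numbers.

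Lemma A is an integer version of a special case of the hypergraph Moore bound [18–21], and we claim no novelty for its method. Its proof adapts the Kikuchi-graph arguments of [19, 22, 23] and the hypercube inequality of [24]. Lemma B adapts the layer-by-layer counting of [25].

### Limitations and caveats

Apart from (5), our bounds are asymptotic, and the constants are too poor to be informative at the stimulus-set sizes used in [1]. We assume complete data without ties.

The constructed patterns differ from a globally one-dimensional pattern only at free ties, which are a vanishing fraction of all comparisons. The near-chance performance in Proposition 3 refers to these selected comparisons. Our results therefore limit what local tests establish about exact models. They do not show that a high index is poor evidence for an approximate model.

### Extensions and open issues

The two sides of (1) have different exponents when $k$ is a power of $n$. It is open whether the freedom to change the shape of the tree from one subset to another makes $H_{\rm add}$ substantially larger than $H_{\rm line}$ in that range. We also do not know whether the exponent equals $3/2$ at some finite $k$.

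Our upper bounds count patterns, and do not construct models. In particular, it is open whether, for $k\ge\log n$, every $k$-locally linear triad pattern induced by a pair ordering has a Euclidean realization of dimension $\sqrt{n/k}$, up to logarithmic factors.

## Appendix A: Sets Without Small Trades

An edge coloring is *proper* if edges of the same color never meet.

**Lemma A0.** *Let a properly edge-colored multigraph have $M$ vertices and no edge joining a vertex to itself. Suppose every closed walk of length at most $2\rho+1$ uses each color an even number of times. Then its average degree is at most $2M^{1/\rho}\log M$.*

*Proof.* First consider a properly colored multigraph on $b$ vertices that are labeled by binary vectors, with one coordinate for each color. Suppose the ends of each edge differ exactly in the coordinate of its color. We claim that there are at most $\frac12b\log b$ edges.

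If there is an edge, split the vertices according to the coordinate of its color, into parts of sizes $b_0,b_1\ge1$. At most $\min(b_0,b_1)$ edges cross, because the coloring is proper. The claim follows by induction from

$$
b_0\log b_0+b_1\log b_1+2\min(b_0,b_1)\le b\log b,
$$

which holds by concavity of the binary entropy function.

Now let the given multigraph have average degree $\bar d>0$. Pass to a subgraph of minimum degree at least $\bar d/2$, and let $B_i$ be the ball of radius $i$ about one of its vertices. For some $i<\rho$, we have $|B_{i+1}|\le M^{1/\rho}|B_i|$.

Label each vertex of $B_{i+1}$ by the parities of the colors along a shortest path from the center. An edge within $B_{i+1}$ closes a walk of length at most $2\rho+1$, so these labels satisfy the condition above. Therefore

$$
\tfrac14\bar d\,|B_i|\le\tfrac12|B_{i+1}|\log M,
$$

and the bound follows. ∎

*Proof of Lemma A.* Add unused elements so that $|X\cup Z|=\nu$.

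(i) Form a multigraph whose vertices are the $\nu^{2\ell}$ arrays with two rows, $\ell$ columns, and entries in $X\cup Z$. Each block is a color. Associate its first matching with the first row and its second matching with the second row.

Suppose that in each row exactly one entry is covered by the associated matching, and that both of these entries lie in $X$. Replace them by their partners in $Z$, and join the old array to the new one by an edge of that color. Either end of the edge determines the other, so the coloring is proper.

For each block, the fraction of arrays to which this replacement applies is

$$
\left[\ell\,\frac\Delta\nu\Big(1-\frac{2\Delta}\nu\Big)^{\ell-1}\right]^2\ \ge\ \Big(\frac{\ell\Delta}{2\nu}\Big)^2 .
$$

The average degree is thus at least $G\ell^2\Delta^2/(2\nu^2)$.

Put $\phi(x)=-\mathbf e_x$ on $X$ and $\phi(z)=\mathbf e_z$ on $Z$. Give each array a potential: the sum of $\phi$ over its first row, minus the sum over its second row. A replacement that uses the triples $\tau$ and $\tau'$ changes the potential by $\mathbf v_\tau-\mathbf v_{\tau'}$, because their $Y$-entries cancel.

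A closed walk of length at most $2\rho+1$ therefore gives an integer relation among at most $4\rho+2$ triples. All its coefficients vanish, by hypothesis. Their sum over the first matching of a block is the signed number of uses of that color, so each color is used an even number of times. Lemma A0 gives $G\ell^2\Delta^2/(2\nu^2)\le4\ell\Lambda$, as required.

(ii) Set

$$
\Delta=\min\Big(\big\lceil\nu\sqrt{\Lambda/(\ell n)}\,\big\rceil,\ \big\lfloor\nu/(4\ell)\big\rfloor\Big).
$$

For each $y$, repeatedly remove matchings of size $\Delta$ until none remains, and pair them into blocks. By (i), and since $\lfloor\nu/(4\ell)\rfloor\ge\nu/(8\ell)$, the number of triples in these blocks is at most

$$
\frac{16\Lambda\nu^2}{\ell\Delta}\ \le\ 16\nu\sqrt{\Lambda n/\ell}+128\Lambda\nu .
$$

Unpaired matchings account for at most $\Delta n$ more.

For each $y$, the remaining triples all meet a set of at most $2\Delta$ elements of $X\cup Z$, namely those covered by a maximal matching. Assign each triple to one such element that it contains, and pair up the triples assigned to the same element. In total, at most $2\Delta n$ triples are left unpaired.

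Each pair satisfies $\mathbf v_\tau-\mathbf v_{\tau'}=\mathbf e_u-\mathbf e_{u'}$ for distinct $u,u'\in X\cup Z$. Represent it by an edge $uu'$ with a color of its own. The pairs are disjoint. So a closed walk of length at most $2\rho+1$ that used some edge an odd number of times would give a forbidden trade. By Lemma A0, there are at most $\nu^{1+1/\rho}\log\nu\le\Lambda\nu$ pairs.

Adding these contributions, and using $3\Delta n\le3n+3\nu\sqrt{\Lambda n/\ell}$, proves (ii). ∎

## Appendix B: Counting Network Models

**Lemma B.** *Networks with at most $\beta$ loops induce at most $2^{C(n+\beta)\log^2(n+\beta)}$ orderings, possibly with ties, of the pairs of $n\ge2$ stimuli. Addtrees induce at most $2^{Cn\log n}$.*

*Proof.* Repeatedly delete leaves that are not stimuli, suppress degree-two vertices that are not stimuli, and keep only a shortest edge among parallel edges. These operations preserve the distances between stimuli and do not add loops.

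The result satisfies $2E\ge n+3(V-n)$ and $E\le V-1+\beta$. Hence $V,E\le Q$, where $Q=3(n+\beta)$. There are $2^{O(Q\log Q)}$ such graphs with labeled stimuli. Fix one, and regard its edge lengths as variables. We use the standard hyperplane bound that $h$ linear forms in at most $Q$ variables take at most $(2h+1)^Q$ sign vectors, zeros included.

Let $d_i(u,v)$ be the least length of a walk from $u$ to $v$ with at most $2^i$ edges. The finite values of $d_0$ are linear in the edge lengths, and

$$
d_{i+1}(u,v)=\min_z\big[d_i(u,z)+d_i(z,v)\big].
$$

Consider a region of edge lengths on which all finite values of $d_i$ are linear. The signs of at most $Q^4$ linear forms determine which terms attain these minima. They divide the region into $2^{O(Q\log Q)}$ parts, on each of which all finite values of $d_{i+1}$ are linear.

After $\lceil\log Q\rceil$ rounds, all shortest-path distances are linear on each region. One more round determines their order. This gives $2^{O(Q\log^2Q)}$ orderings. In a tree, the distances are linear from the start, so only the last round is needed. ∎

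## References

1. J. D. Victor, G. Aguilar and S. A. Waraich. Ordinal characterization of similarity judgments. *Math. Neurosci. Appl.* 5 (2025), no. 1. arXiv:2310.07543.
2. D. Scott and P. Suppes. Foundational aspects of theories of measurement. *J. Symbolic Logic* 23 (1958).
3. R. J. Titiev. *Some model-theoretic results in measurement theory.* Technical Report 146, IMSSS, Stanford University, 1969.
4. R. Shah and M. Farach-Colton. On the complexity of ordinal clustering. *J. Classification* 23 (2006).
5. P. Buneman. The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*, 1971.
6. N. Sauer. On the density of families of sets. *J. Combin. Theory A* 13 (1972).
7. H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133 (1968).
8. D. Scott. Measurement structures and linear inequalities. *J. Math. Psychol.* 1 (1964).
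9. P. Kearney, R. Hayward and H. Meijer. Evolutionary trees and ordinal assertions. *Algorithmica* 25 (1999).
10. K. Keller and E. Petrov. Ordinal spaces. arXiv:2412.17391.
11. Y. Bilu and N. Linial. Monotone maps, sphericity and bounded second eigenvalue. *J. Combin. Theory B* 95 (2005).
12. V. Chatziafratis and P. Indyk. Dimension-accuracy tradeoffs in contrastive embeddings for triplets, terminals & top-$k$ nearest neighbors. arXiv:2312.13490.
13. N. Alon, D. Avdiukhin, D. Elboim, O. Fischer and G. Yaroslavtsev. Optimal sample complexity of contrastive learning. arXiv:2312.00379.
14. D. Arvanitakis, V. Chatziafratis and Y. Luo. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346.
15. J. Erickson. Lower bounds for linear satisfiability problems. *Chicago J. Theoret. Comput. Sci.* (1999).
16. A. Grønlund and S. Pettie. Threesomes, degenerates, and love triangles. *J. ACM* 65 (2018).
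17. S. Cabello, J. Cardinal, J. Iacono, S. Langerman, P. Morin and A. Ooms. Encoding 3SUM. arXiv:1903.02645.
18. A. Naor and J. Verstraëte. Parity check matrices and product representations of squares. *Combinatorica* 28 (2008).
19. V. Guruswami, P. K. Kothari and P. Manohar. Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. *STOC* 2022.
20. A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti and R. Wang. The hypergraph Moore bound. arXiv:2607.14068.
21. A. Schmidhuber and M. B. Hastings. A spectral proof of the hypergraph Moore bound. arXiv:2607.26028.
22. O. Alrabiah, V. Guruswami, P. K. Kothari and P. Manohar. A near-cubic lower bound for 3-query locally decodable codes from semirandom CSP refutation. *STOC* 2023.
23. J.-T. Hsieh, P. K. Kothari, S. Mohanty, D. Munhá Correia and B. Sudakov. Small even covers, locally decodable codes and restricted subgraphs of edge-colored Kikuchi graphs. *Int. Math. Res. Not.* (2025).
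24. O. Goldreich, H. Karloff, L. J. Schulman and L. Trevisan. Lower bounds for linear locally decodable codes and private information retrieval. *Comput. Complexity* 15 (2006).
25. P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.* 10 (1998).
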